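# On the Estimation of the Distribution of Sample Means for Non-Stationary Spatial Data with Slowly Growing Variance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider $N$ non-stationary, $m$-dependent observations on an arbitrary subset of $\mathbb Z^2$, with a common unknown mean and uniformly bounded moments of a known order $p>2$. Let $\sigma^2$ be the variance of their sum, which may be of much smaller order than $N$. We construct a normal approximation and a resampling estimator that are consistent for the distribution of the sample mean, in Kolmogorov distance, whenever $\sigma^2/N^{2/p}\to\infty$. No estimator is uniformly consistent under a weaker growth condition. For $p>6$, no variance estimator that is a fixed quadratic form in the data covers the whole range. Additive row and column effects are allowed on rectangles that are not too elongated. For a common mean, the result extends to $\mathbb Z^d$ if $(d-2)p<2d$. It fails for $d=3$, $p>6$, and for $d\ge4$, $p>4$.

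*Key words:* resampling, $m$-dependent random fields, degenerate variance, edge effects, tapered blocks.

## 1. Introduction

The bootstrap of Efron (1979) is usually adapted to dependent data by resampling blocks of observations (Hall, 1985; Künsch, 1989). Ekström & Belyaev (2001) showed that stationarity is not needed for this in the plane. They considered $m$-dependent data on a rectangle of $N$ sites, with bounded moments of order $p=2+\delta$ and with constant or additive means. Their Theorems 3 and 6 state that a block resampling distribution weakly approaches the law of $S/\sqrt N$, where $S$ is the centered sum of the observations.

This conclusion describes the fluctuations of $S$ only if $\sigma^2=\operatorname{Var}S$ is of order $N$. If $\sigma^2=o(N)$, both laws collapse to a point. That happens when the errors are confined to a small part of an image. It also happens when neighboring errors nearly cancel, as they do when a conserved quantity is exchanged between pixels. The uniform convergence of distribution functions asserted in the remark after their Theorem 3 does require a lower bound on $\sigma^2$, as Theorem 2 below shows. Our purpose is to find the weakest bound under which some estimator has this property.

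Later work has admitted more general means and dependence, again at the scale $\sqrt N$ (Ekström & Sjöstedt-de Luna, 2004; Ekström, 2008; Kojevnikov, 2021). Zhang (2021) and Yap (2026) normalize by the actual variance and use sums of products of neighboring observations. For a fixed neighborhood covering the range of dependence, such a sum has error $O_P(N^{2/p})$ if $p\le4$. Further moments do not in general reduce this error below $N^{1/2}$. For stationary models with small variance, see McElroy & Politis (2013) and Lahiri & Robinson (2016). We know of no estimator that has been shown to be consistent for general non-stationary $m$-dependent planar fields with $\sigma^2=O(N^{1/2})$.

Asymptotic normality needs only Lyapunov's condition $\sigma^2/N^{2/p}\to\infty$, for any $p>2$; see Janson (1988, 2021) and Janisch & Lehéricy (2022). We prove that, in the plane, this condition also suffices for estimating the distribution, and that it cannot be weakened. For uniformly bounded data, the requirement $\sigma^2\gg N^{1/2}$ is thus replaced by $\sigma^2\ge N^a$, for any prescribed $a>0$. The price is a nonlinear estimator, for which our bound on the relative error is only logarithmic.

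Several ingredients are borrowed. Tapered blocks appear in Künsch (1989) and Paparoditis & Politis (2001). Tent-shaped weights suppress differenced noise in the pre-averaging method of Jacod *et al.* (2009), and Mastrilli *et al.* (2024) use tapers at several scales for stationary hyperuniform point processes. Thresholding differences between scales follows the idea of Donoho & Johnstone (1994). The identity behind Lemma 2 is a discrete IMS localization formula (Cycon *et al.*, 1987).

Section 2 contains the estimators, the main theorem and the lower bounds. Section 3 treats quadratic estimators, and Section 4 treats fields dominated by edge effects. The lemmata are proved in the Appendix.

Throughout, $|i|$ is the maximum norm, $\|\cdot\|_q$ is the $L^q$ norm, and $\Phi$ is the standard normal distribution function. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\log^+z=\log(z\vee1)$. Constants $C$ may change from line to line. In Theorem 1 and its lemmata they depend only on $d,m,\delta$ and $\tau$.

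## 2. Results

We observe $Y_i$, $i\in\mathcal I\subset\mathbb Z^d$, where $\mathcal I$ has $N$ elements and $N\to\infty$. The index set and the distribution of the data may change with $N$. Put
$$X_i=Y_i-EY_i,\qquad S=\sum_{i\in\mathcal I}X_i,\qquad \sigma^2=\operatorname{Var}S,\qquad F(z)=P(S\le z).$$

**Definition 1**
A field is *$m$-dependent* if its restrictions to $\mathcal A$ and $\mathcal B$ are independent whenever $|i-j|>m$ for all $i\in\mathcal A$, $j\in\mathcal B$.

Ekström & Belyaev state their definition for pairs of sites, but their proofs use this version. Our assumptions are as follows, with $m$, $\delta>0$ and $\tau$ fixed, and $p=2+\delta$.

**AD**$(m)$: The field $\{X_i\}$ is $m$-dependent.

**AL**$(\delta)$: $E|X_i|^{p}\le\tau$ for all $i$.

**AM′**: $EY_i=\mu$ for all $i$. The set $\mathcal I$ is arbitrary.

**AM″**: $d=2$, the set $\mathcal I$ is an $n_1\times n_2$ rectangle with $n_1\wedge n_2\ge N^{\delta/(2p)}\log^2N$, and $EY_i=\mu+\mu'_{i_1}+\mu''_{i_2}$, where each family of effects sums to zero.

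The restriction on the sides holds for large $N$ if $n_1\asymp n_2$. In both models $S=N(\bar Y-\mu)$. The residuals are $\hat X_i=Y_i-\bar Y$ under **AM′**, and $\hat X_i=Y_i-\bar Y_{i_1\cdot}-\bar Y_{\cdot i_2}+\bar Y$ under **AM″**.

Suppose that $(d-2)\delta<4$, which is no restriction if $d\le2$. Set
$$t=N^{2/p},\qquad \theta=\frac{2p}{d\delta}>1,$$
and let $r$ be the least non-negative integer with $\theta^r\ge d\delta/4$. Note that $r$ does not depend on $N$. For $s=0,\dots,r$, let $k_s$ be the largest power of two not exceeding $t^{\theta^s/d}\wedge(N/t)^{1/2}$. This minimum equals its first term for $s<r$ and its second term for $s=r$. Hence $k_0\le\dots\le k_r$, $k_0\to\infty$, and
$$k_0^d\le t,\qquad k_s^{d\delta/2}\le(2k_{s-1})^p,\qquad N/k_r^2\le4t,\qquad k_r^d\le N^{1/\theta}.\tag{1}$$

Let $\phi(z)=\prod_{h=1}^d(1-|z_h|)_+$. For $x\in\mathbb Z^d$, define tapered block sums and local products by
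$$\hat Z_{s,x}=\sum_{i\in\mathcal I}\phi(i/k_s-x)\hat X_i,\qquad \hat U_{s,x}=\hat Z_{s,x}\sum_{|y-x|\le2}\hat Z_{s,y}.$$
For $s\ge1$, two consecutive scales are compared through
$$\hat B_{s,x}=\hat U_{s,x}-\sum_ya_{s,x,y}\hat U_{s-1,y},\qquad a_{s,x,y}=\phi(k_{s-1}y/k_s-x).$$
A sum $\sum_{s,x}$ will run over $1\le s\le r$ and $x\in\mathbb Z^d$. Only finitely many terms are non-zero. For $\Lambda\ge1$, let
$$g_\Lambda(z)=1\wedge\frac{\log^+(z/t)}{\Lambda},\qquad \hat T(\Lambda)=\sum_x\hat U_{r,x}-\sum_{s,x}g_\Lambda(|\hat B_{s,x}|)\hat B_{s,x}.$$
The variance estimator is $\hat\sigma^2=\hat T(\hat\Lambda)\vee0$, where
$$\hat\Lambda=1\vee\log^+(\hat W/t),\qquad \hat W=\sum_x|\hat U_{r,x}|+\sum_{s,x}|\hat B_{s,x}|\,1\{|\hat B_{s,x}|>t\}.$$

Large blocks suppress errors that cancel locally, whereas small blocks are needed where the variance is concentrated. The estimator starts with large blocks and moves toward smaller ones where the two disagree. The weight $g_\Lambda$ varies slowly so that this data-dependent choice causes little bias.

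For resampling, let $b$ be the number of $x$ for which $\phi(\cdot/k_0-x)$ does not vanish identically on $\mathcal I$. Draw $Z_1^\star,\dots,Z_b^\star$ with replacement from the corresponding values $\hat Z_{0,x}$, and put
$$S^\star=\hat\sigma\Big(\sum_x\hat Z_{0,x}^2\Big)^{-1/2}\sum_{j=1}^bZ_j^\star .$$
If a normalizing factor vanishes, the estimated law is taken to be the point mass at zero. The construction uses $\delta$, but not $m$, $\tau$ or the order of $\sigma^2$.

**Theorem 1**
*Let $(d-2)\delta<4$. Assume* **AD**$(m)$, **AL**$(\delta)$, *and either* **AM′** *or* **AM″**. *Put $V=\sigma^2+t$ and $\ell=\log(eV/t)$.*

*(i) We have $\hat\sigma^2-\sigma^2=O_P(V/\ell)$.*

*(ii) If $\sigma^2/N^{2/p}\to\infty$, then $\hat\sigma/\sigma\xrightarrow{P}1$, and*
$$\sup_z|\Phi(z/\hat\sigma)-F(z)|\xrightarrow{P}0,\qquad \sup_z|P(S^\star\le z\mid Y)-F(z)|\xrightarrow{P}0.$$

*Remark.* With no condition on $\sigma^2$, the conditional law of $S^\star/\sqrt N$ still weakly approaches the law of $S/\sqrt N$ in probability, which is the conclusion of Ekström & Belyaev. Indeed, part (ii) applies along subsequences on which $\sigma^2/N$ is bounded away from zero. If $\sigma^2/N\to0$, both laws collapse to zero by part (i).

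For the proof, let $Z$, $U$, $B$ and $T(\Lambda)$ be the quantities above with $X_i$ in place of $\hat X_i$, and let $\Delta=Z-\hat Z$. Put $\varepsilon=1/\log N$, and take $N$ so large that $k_0\ge m$ and $k_r^d/N\le\varepsilon^2\le1$.

The tents at each scale sum to one, and a tent equals its multilinear interpolant on a finer dyadic grid. Therefore
$$\sum_xZ_{s,x}=S,\qquad Z_{s,x}=\sum_ya_{s,x,y}Z_{s-1,y},\qquad \sum_xa_{s,x,y}=1.\tag{2}$$
For fixed $s$, the field $Z_{s,\cdot}$ is 2-dependent and $U_{s,\cdot}$ is 6-dependent. In particular $EU_{s,x}=\operatorname{Cov}(Z_{s,x},S)$, so that
$$\sum_xEU_{r,x}=\sigma^2,\qquad EB_{s,x}=0.\tag{3}$$

For a non-negative array $f$, write
$$[f]_{s,x}=\sum_{|y-x|\le2}f_{s,y},\qquad \langle f\rangle_{s,x}=[f]_{s,x}+\sum_{y:\,a_{s,x,y}>0}[f]_{s-1,y}.$$
For each $y$, at most $2^d$ of the $a_{s,x,y}$ are positive. Thus
$$\sum_x\langle f\rangle_{s,x}\le C\sum_y(f_{s,y}+f_{s-1,y}).\tag{4}$$
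Also, $|U_{s,x}|\le C[Z^2]_{s,x}$ and $|B_{s,x}|\le C\langle Z^2\rangle_{s,x}$. Define
$$v_{s,x}=EZ_{s,x}^2,\qquad \nu_{s,x}=\#\{i\in\mathcal I:|i-k_sx|\le2k_s\},\qquad \beta_{s,x}=\|\langle Z^2\rangle_{s,x}\|_{p/2}.$$
Then $\sum_x\nu_{s,x}\le CN$ and $v_{s,x}\le C\nu_{s,x}\le Ck_s^d$.

Finally, let
$$\Theta(z)=z\wedge t^{1-p/2}z^{p/2},\qquad q=2\wedge(p/2).$$
The function $\Theta$ is increasing, and $\Theta(cz)\le c^{p/2}\Theta(z)$ for $c\ge1$. Hence $\Theta(z+z')\le C\Theta(z)+C\Theta(z')$. Moreover, $E\Theta(G)\le\Theta(\|G\|_{p/2})$ for $G\ge0$. We shall also use $t^{1-p/2}N=t$ and
$$z^q\le u^{q-1}z+u^{q-p/2}z^{p/2},\qquad z\ge0,\ u>0.\tag{5}$$

**Lemma 1**
*Let $Z$ be a finite sum of centered $m$-dependent variables $\xi_i$ with $\sum E|\xi_i|^p\le A^p$, where $A>0$. Then $\|Z\|_p\le C(\|Z\|_2+A)$. If $A/\|Z\|_2\to0$ along a sequence of such sums, then $Z/\|Z\|_2$ converges in law to $N(0,1)$.*

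In the next four lemmata, the assumptions of Theorem 1(i) are in force.

**Lemma 2**
*For $0\le s\le r$, there are numbers $\alpha_{s,x}\ge0$ such that*
$$v_{s,x}\le\alpha_{s,x}+Ck_s^{-2}\nu_{s,x},\qquad \sum_x\alpha_{s,x}\le2\sigma^2.$$

**Lemma 3**
*We have $\sum_xv_{r,x}\le CV$ and $\sum_{s,x}\Theta(\beta_{s,x})\le CV$.*

**Lemma 4**
*For $u\ge t$, let $T_u=\sum_xU_{r,x}-\sum_{s,x}1\{\beta_{s,x}>u\}B_{s,x}$. Then*
$$E|T_u-\sigma^2|\le CV^{1/q}u^{1-1/q}.$$

**Lemma 5**
*For $0\le s\le r$, we have $E\sum_x\Delta_{s,x}^2\le C\varepsilon^2\sum_xv_{s,x}$. Furthermore,*
$$\sum_{s,x}E\,\Theta\big(\varepsilon^{-2}\langle\Delta^2\rangle_{s,x}\big)\le CV.$$

*Proof of Theorem 1(i).* We first remove the effect of estimating the means. Let $G=\langle Z^2+\varepsilon^{-2}\Delta^2\rangle$. Expanding the products and using $2|zz'|\le\varepsilon z^2+\varepsilon^{-1}z'^2$ gives, at every index,
$$|\hat U-U|\le C\varepsilon[Z^2+\varepsilon^{-2}\Delta^2],\qquad |\hat B-B|\le C\varepsilon G,\qquad |B|+|\hat B|\le CG.$$
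The map $z\mapsto zg_\Lambda(|z|)$ is 2-Lipschitz and vanishes on $[-t,t]$. Also, $G\,1\{CG>t\}\le C'\Theta(G)$. Consequently,
$$\sup_{\Lambda\ge1}|\hat T(\Lambda)-T(\Lambda)|\le C\varepsilon R,\qquad \hat W\le CR,\tag{6}$$
where
$$R=\sum_x(Z_{r,x}^2+\varepsilon^{-2}\Delta_{r,x}^2)+\sum_{s,x}\Theta(G_{s,x}).$$
By Lemmata 3 and 5, $ER\le CV$.

Next we replace the random weights by deterministic ones. Let $\tilde T(\Lambda)$ be $T(\Lambda)$ with $g_\Lambda(\beta_{s,x})$ in place of $g_\Lambda(|B_{s,x}|)$. Then
$$|T(\Lambda)-\tilde T(\Lambda)|\le R'/\Lambda,\tag{7}$$
where $R'=\sum_{s,x}D_{s,x}$ and $D=|B|\,\big|\log^+(|B|/t)-\log^+(\beta/t)\big|$.

If $\beta\le t$, the inequality $z\log^+z\le Cz^{p/2}$ gives $D\le Ct^{1-p/2}|B|^{p/2}$. If $\beta>t$, then
$$D\le|B|\,\big|\log(|B|/\beta)\big|\le\beta+C\beta^{1-p/2}|B|^{p/2}.$$
Since $\|B\|_{p/2}\le C\beta$, in both cases $ED\le C\Theta(\beta)$. Thus $ER'\le CV$ by Lemma 3.

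Because $g_\Lambda(\beta)=\Lambda^{-1}\int_0^\Lambda1\{\beta>te^z\}\,dz$, we have $\tilde T(\Lambda)=\Lambda^{-1}\int_0^\Lambda T_{te^z}\,dz$. For $K\ge1$, put
$$R''_K=\int_0^{\ell+\log K}|T_{te^z}-\sigma^2|\,dz.$$
As $q>1$, Lemma 4 gives $ER''_K\le CV^{1/q}(eKV)^{1-1/q}\le CKV$. Together with (6) and (7), this yields
$$|\hat T(\Lambda)-\sigma^2|\le C\varepsilon R+\frac{R'+R''_K}{\Lambda}\qquad\text{simultaneously for }1\le\Lambda\le\ell+\log K.\tag{8}$$
Since $\sigma^2\le CN$, we have $\varepsilon\le C/\ell$. In particular,
$$E|\hat T(\ell)-\sigma^2|\le CV/\ell.\tag{9}$$

It remains to locate $\hat\Lambda$. Let $K\ge5$. By (6), $P(\hat W>KV)\le C/K$. Outside this event, $\hat\Lambda\le\ell+\log K$.

If $\ell\le K$, then $\hat\Lambda\ge1\ge\ell/K$. If $\ell>K$, then $\sigma^2\ge V/2$. By definition $\hat W\ge|\hat T(\ell)|$, so (9) gives $P(\hat W<V/4)\le C/K$. Outside this event, $\hat\Lambda\ge\ell-1-\log4\ge\ell/2$.

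In either case, $\ell/K\le\hat\Lambda\le\ell+\log K$ with probability at least $1-C/K$. Markov's inequality gives $R\le KV$ and $R'+R''_K\le K^2V$, again with probability at least $1-C/K$. Inserting $\hat\Lambda$ in (8), we obtain
$$P\big(|\hat\sigma^2-\sigma^2|>CK^3V/\ell\big)\le C/K.\qquad\square$$

*Proof of Theorem 1(ii).* Now $V/\sigma^2\to1$ and $\ell\to\infty$, so $\hat\sigma/\sigma\xrightarrow{P}1$. By Lemma 1, $S/\sigma$ is asymptotically standard normal. This proves the assertion about $\Phi(\cdot/\hat\sigma)$.

Let $\Gamma=\sum_xv_{0,x}$. By 2-dependence, $\Gamma\ge5^{-d}\sigma^2$, and so $\Gamma/t\to\infty$. Since $v_{0,x}\le Ct$, Lemma 1 gives
$$\sum_xE|Z_{0,x}|^p\le C(t^{p/2-1}\Gamma+N)\le Ct^{p/2-1}\Gamma.$$
By (5), $\sum_xE|Z_{0,x}|^{2q}\le Ct^{q-1}\Gamma=o(\Gamma^q)$. Hence $\max_xZ_{0,x}^2/\Gamma\xrightarrow{P}0$. Inequality B in the Appendix also gives $\sum_xZ_{0,x}^2/\Gamma\xrightarrow{P}1$. By Lemma 5, $\sum_x\Delta_{0,x}^2=o_P(\Gamma)$, so both limits hold for $\hat Z$ as well.

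The values $\hat Z_{0,x}$ sum to zero, because the residuals do. On the event $\hat\sigma>0$, the Berry–Esseen theorem applied conditionally on the data gives
$$\sup_z|P(S^\star\le z\mid Y)-\Phi(z/\hat\sigma)|\le C\,\frac{\max_x|\hat Z_{0,x}|}{(\sum_x\hat Z_{0,x}^2)^{1/2}}\xrightarrow{P}0.\qquad\square$$

We turn to lower bounds, which hold even when the mean is known. Let $\mathcal I=\{1,\dots,n\}^d$. Let $\mathcal P_n(\rho)$ consist of the laws of centered 1-dependent fields on $\mathcal I$ with $E|X_i|^p\le1$ and $\sigma^2\ge\rho$. Call a sequence $\rho_n$ *attainable* if some estimator $\hat F$ satisfies $\sup_z|\hat F(z)-F(z)|\xrightarrow{P}0$ uniformly over $\mathcal P_n(\rho_n)$.

**Theorem 2**
*Let $p>2$ and $K>0$. The following sequences are not attainable, even along a subsequence:*

*(i) $\rho_n=KN^{2/p}$, in every dimension;*

*(ii) $\rho_n=KN^{1/3}$ if $d=3$, $\rho_n=K(N/\log N)^{1/2}$ if $d=4$, and $\rho_n=KN^{1/2}$ if $d\ge5$.*

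*In particular, when $(d-2)\delta<4$, a sequence $\rho_n$ is attainable if and only if $\rho_n/N^{2/p}\to\infty$.*

*Proof.* We use Le Cam's two-point method. Suppose that two sequences of laws in the class have distribution functions $F$ that stay apart in Kolmogorov distance. A uniformly consistent estimator would then give a test between them whose error probabilities both tend to zero. This is impossible if their total variation distance is bounded away from one, or if their Kullback–Leibler divergence is bounded (Tsybakov, 2009, Theorem 2.2).

(i) Under the first law, let the $X_i$ be independent $N(0,\rho_n/N)$. Under the second, add independent variables $\sqrt{\rho_n}J_i$, where $J_i=\pm1$ with probability $c/(2N)$ each, and $J_i=0$ otherwise. Under both laws, $\|X_i\|_p\le o(1)+K^{1/2}c^{1/p}$. Both therefore belong to the class for large $n$ if $c\in(0,1)$ is small.

Their total variation distance is at most $c$. The limiting characteristic functions of $S/\sqrt{\rho_n}$ are $e^{-z^2/2}$ and $e^{-z^2/2+c(\cos z-1)}$, so the distribution functions stay apart.

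(ii) We use a lattice analogue of the noisy increment model of Gloter & Jacod (2001). Let $L$ be the graph Laplacian of the nearest-neighbor graph on $\mathcal I$. It annihilates constants, and its eigenvalues are
$$\omega_x=\sum_{h=1}^d4\sin^2\frac{\pi x_h}{2n}\ge\frac{4|x|^2}{n^2},\qquad x\in\{0,\dots,n-1\}^d.\tag{10}$$
Consider centered Gaussian fields with covariance matrices $c(j\lambda I+L)$, $j=1,2$, where $\lambda=\rho_n/(cN)\to0$. They are 1-dependent and have $\sigma^2=j\rho_n$. They satisfy the moment bound for large $n$ if $c$ is small.

With $z_x=\lambda/(\lambda+\omega_x)$, the divergence of the second law from the first is
$$\frac12\sum_x\{z_x-\log(1+z_x)\}\le\frac14\sum_xz_x^2\le\frac14+\lambda^2n^4\sum_{x\ne0}|x|^{-4}.$$
The last sum is $O(1)$ for $d=3$, $O(\log n)$ for $d=4$, and $O(n^{d-4})$ for $d\ge5$. The divergence is therefore bounded in each case.

The final assertion follows from (i) and Theorem 1. The latter holds along every sequence of laws in the classes, and hence uniformly. $\square$

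*Remark.* If $p\le4$, Inequality B gives $\sum_{|i-j|\le1}X_iX_j-\sigma^2=O_P(N^{2/p})$ on these classes, in every dimension. Combine this with Lemma 1 and Theorems 1 and 2, lowering $p$ where necessary in the upper bounds. The infimum of the exponents $a$ for which $N^a$ is attainable is then
$$\frac2p\quad(d\le2),\qquad \frac2{p\wedge6}\quad(d=3),\qquad \frac2{p\wedge4}\quad(d\ge4).$$
For $d=3$, $p\ge6$, and for $d=4$, $p>4$, we have determined only this exponent, and not the exact order of the threshold.

## 3. A comparison with quadratic estimators

The variance estimators of Ekström & Belyaev are quadratic forms in the data. So are the usual subsampling, tapered block and kernel variance estimators for the mean, when their block sizes or bandwidths are non-random. The next theorem shows that, for $p>6$, no such estimator covers the range of Theorem 1.

**Theorem 3**
*Let $d=2$, $p>2$ and $K>0$. There are no non-random matrices $M=M_n$ such that $X^{\mathsf T}MX/\sigma^2\xrightarrow{P}1$ uniformly over the Gaussian laws in $\mathcal P_n(KN^{1/3})$.*

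*Proof.* Suppose that such matrices exist, and take them symmetric. A Gaussian polynomial $W$ of degree at most two satisfies $\|W\|_4\le3\|W\|_2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, the assumed convergence therefore holds uniformly in $L^2$.

The ratio $X^{\mathsf T}MX/\sigma^2$ is invariant under scaling. Put $h=\lceil K'n^{1/3}\rceil$, with $K'$ a sufficiently large constant. The convergence then holds uniformly over centered 1-dependent Gaussian fields with $EX_i^2\le5$ and $\sigma^2=h^2$.

Choose $\lfloor n/h\rfloor^2$ disjoint squares $\mathcal Q$ of side $h$, and let $M_{\mathcal Q}$ be the corresponding principal submatrices. First let the field be independent $N(0,1)$ on one square and zero elsewhere. The quadratic form has mean $\operatorname{tr}M_{\mathcal Q}$ and variance $2\operatorname{tr}M_{\mathcal Q}^2$. Thus, uniformly in $\mathcal Q$,
$$\operatorname{tr}M_{\mathcal Q}=h^2(1+o(1)),\qquad \operatorname{tr}M_{\mathcal Q}^2=o(h^4).$$

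Let $L_{\mathcal Q}$ be the graph Laplacian of $\mathcal Q$. Its eigenvalues $\omega_x$ are given by (10), with $h$ in place of $n$. Let $b_{\mathcal Q,x}$ be the diagonal entries of $M_{\mathcal Q}$ in a corresponding orthonormal eigenbasis. Then $b_{\mathcal Q,0}=o(h^2)$, so $\sum_{x\ne0}b_{\mathcal Q,x}\ge h^2/2$ for large $n$. Since $\sum_{x\ne0}\omega_x^{-2}\le Ch^4$, the Cauchy–Schwarz inequality gives
$$\sum_x\omega_x^2b_{\mathcal Q,x}^2\ge c>0.$$

Now take the covariance matrix $\Sigma=(h^2/N)I+\bigoplus_{\mathcal Q}L_{\mathcal Q}$, where the direct sum is extended by zero outside the squares. Again $EX_i^2\le5$ and $\sigma^2=h^2$. However,
$$\operatorname{Var}(X^{\mathsf T}MX)=2\operatorname{tr}\big[(\Sigma^{1/2}M\Sigma^{1/2})^2\big]\ge2\sum_{\mathcal Q,x}\omega_x^2b_{\mathcal Q,x}^2\ge2c\lfloor n/h\rfloor^2.$$
The right-hand side is of order $h^4=\sigma^4$, which contradicts convergence in $L^2$. $\square$

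## 4. An application to fields dominated by edge effects

Theorem 1 also covers degenerate cases that arise for a single stationary field.

**Corollary 1**
*Let a fixed stationary $m$-dependent field on $\mathbb Z^2$, with a finite moment of order $p>4$, be observed on $\{1,\dots,n\}^2$. If $\sigma^2$ is unbounded in $n$, then the conclusions of Theorem 1(ii) hold.*

*Proof.* Let $c(\cdot)$ be the covariance function. For $n>m$,
$$\sigma^2=\sum_{|j|\le m}c(j)(n-|j_1|)(n-|j_2|)$$
is a non-negative polynomial in $n$. If it is unbounded, it is eventually at least a positive multiple of $n=N^{1/2}$. Since $2/p<1/2$, Theorem 1 applies. $\square$

As an example, let
$$X_i=\zeta_i-\zeta_{i+(1,0)}+\zeta'_i-\zeta'_{i+(0,1)},$$
where all $\zeta_i,\zeta_i'$ are independent $N(0,1)$. These errors transfer random amounts between adjacent pixels. The sum over an $l_1\times l_2$ rectangle has variance $2(l_1+l_2)$, so $\sigma^2=4n$.

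Let $\hat\gamma$ be the estimator (7) of Ekström & Belyaev, with block sides $l_1,l_2=o(n)$. Then $N\hat\gamma$ is the sum of the squared centered block sums, divided by $l_1l_2$. For large $n$, at least $N/2$ blocks lie inside the square. Each of their centered sums has standard deviation at least
$$\sqrt{2(l_1+l_2)}-2l_1l_2n^{-3/2}\ge\sqrt{l_1+l_2}.$$
Hence
$$\frac{E[N\hat\gamma]}{\sigma^2}\ge\frac n8\Big(\frac1{l_1}+\frac1{l_2}\Big)\to\infty.$$
By the first paragraph of the proof of Theorem 3, $N\hat\gamma/\sigma^2$ cannot tend to one in probability for any such block sizes. In contrast, Corollary 1 gives $\hat\sigma^2/\sigma^2\xrightarrow{P}1$ for every choice of $\delta>2$.

## 5. Appendix

We use the following inequalities for independent variables $\xi_i$.

*Inequality A* (Rosenthal, 1970). If the $\xi_i$ are centered and $a\ge2$, then
$$E\Big|\sum\xi_i\Big|^a\le C_a\Big\{\Big(\sum E\xi_i^2\Big)^{a/2}+\sum E|\xi_i|^a\Big\}.$$
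If they are non-negative and $a\ge1$, then $E(\sum\xi_i)^a\le C_a\{(\sum E\xi_i)^a+\sum E\xi_i^a\}$.

*Inequality B* (von Bahr & Esseen, 1965). If the $\xi_i$ are centered and $1\le a\le2$, then $E|\sum\xi_i|^a\le2\sum E|\xi_i|^a$.

Both extend to $m$-dependent fields, with larger constants, by splitting $\mathbb Z^d$ into its residue classes modulo $m+1$.

*Proof of Lemma 1.* We follow the cumulant method of Janson (1988). Let $\xi_i'$ be $\xi_i1\{|\xi_i|\le A\}$ minus its mean, and let $\xi_i''=\xi_i-\xi_i'$. Denote the corresponding sums by $Z'$ and $Z''$. We have $\sum E(\xi_i'')^2\le A^2$ and $\sum E|\xi_i''|^p\le2^pA^p$. Inequality A therefore gives $\|Z''\|_p\le CA$.

A joint cumulant of $\xi'_{i_1},\dots,\xi'_{i_l}$ vanishes unless the indices are connected by steps of length at most $m$. Each site belongs to at most $C_l$ such tuples. By Hölder's inequality, each joint cumulant is at most $C_l\sum_jE|\xi'_{i_j}|^l$ in absolute value. Hence the cumulants of $Z'$ satisfy
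$$|\kappa_l(Z')|\le C_l\sum_iE|\xi_i'|^l\le C_lA^l,\qquad l\ge p.\tag{11}$$

Let $h=\lceil p\rceil$. For $l\le h$ we have $|\kappa_l(Z')|\le C\|Z'\|_h^l$. Expressing the moment of order $2h$ through cumulants thus gives $\|Z'\|_{2h}\le C(\|Z'\|_h+A)$. On the other hand, Hölder's inequality gives
$$\|Z'\|_h\le\|Z'\|_2^{\eta}\|Z'\|_{2h}^{1-\eta},\qquad\eta=1/(h-1).$$
If $\|Z'\|_h\ge A$, these two bounds imply $\|Z'\|_h\le C\|Z'\|_2$. In every case, then, $\|Z'\|_h\le C(\|Z\|_2+A)$. This proves the moment inequality.

If $A/\|Z\|_2\to0$, then $Z''/\|Z\|_2\to0$ in $L^2$. The variable $Z'/\|Z\|_2$ has mean zero and variance tending to one. By (11), each of its cumulants of order at least $h$ tends to zero. Theorem 1 of Janson (1988) states that these conditions imply convergence to $N(0,1)$. $\square$

*Proof of Lemma 2.* Fix $s$ and omit it from the notation. Let $c_{ij}=\operatorname{Cov}(X_i,X_j)$ and $c_{i\cdot}=\sum_jc_{ij}$, so that $\sum_ic_{i\cdot}=\sigma^2$. For every function $\psi$ on $\mathcal I$,
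$$\operatorname{Var}\Big(\sum_i\psi(i)X_i\Big)=\sum_i\psi(i)^2c_{i\cdot}-\frac12\sum_{i,j}\{\psi(i)-\psi(j)\}^2c_{ij}.\tag{12}$$

Write $\phi_x(i)=\phi(i/k-x)$. Given any $\mathcal H\subset\mathbb Z^d$, put
$$\psi=\Big(2-\sum_{x\in\mathcal H}\phi_x^2\Big)^{1/2}\ge1.$$
Since $\sum_x\{\phi_x(i)+\phi_x(j)\}^2\le4$, the Cauchy–Schwarz inequality gives
$$\{\psi(i)-\psi(j)\}^2\le\tfrac14\{\psi(i)^2-\psi(j)^2\}^2\le\sum_{x\in\mathcal H}\{\phi_x(i)-\phi_x(j)\}^2.$$
Apply (12) to $\psi$ and to every $\phi_x$ with $x\in\mathcal H$. Adding the identities and discarding the non-negative variance belonging to $\psi$, we get
$$\sum_{x\in\mathcal H}v_x\le2\sigma^2+\sum_{x\in\mathcal H}\sum_{i,j}|c_{ij}|\{\phi_x(i)-\phi_x(j)\}^2.$$
A non-zero term requires $|i-j|\le m$ and $|i-kx|\le2k$, and is then at most $\tau^{2/p}(dm/k)^2$. Thus
$$\sum_{x\in\mathcal H}(v_x-C_0k^{-2}\nu_x)\le2\sigma^2,$$
with $C_0$ independent of $\mathcal H$. Take $\alpha_x=(v_x-C_0k^{-2}\nu_x)_+$ and $\mathcal H=\{x:\alpha_x>0\}$. $\square$

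*Proof of Lemma 3.* Lemma 2 and (1) give $\sum_xv_{r,x}\le2\sigma^2+CN/k_r^2\le CV$.

By Lemma 1, $E|Z_{s,y}|^p\le C(v_{s,y}^{p/2}+\nu_{s,y})$. The non-negative form of Inequality A then gives, for every $\mathcal A\subset\mathbb Z^d$,
$$E\Big(\sum_{y\in\mathcal A}Z_{s,y}^2\Big)^{p/2}\le C\Big(\sum_{y\in\mathcal A}v_{s,y}\Big)^{p/2}+C\sum_{y\in\mathcal A}\nu_{s,y}.\tag{13}$$
Each square occurs a bounded number of times in $\langle Z^2\rangle_{s,x}$. Applying (13) at its two scales, and then Lemma 2, we find
$$\beta_{s,x}\le C\big(\langle\alpha\rangle_{s,x}+k_{s-1}^{-2}\langle\nu\rangle_{s,x}+\langle\nu\rangle_{s,x}^{2/p}\big).$$
Since $\langle\nu\rangle_{s,x}\le Ck_s^d$, the second relation in (1) shows that
$$\big(k_{s-1}^{-2}\langle\nu\rangle_{s,x}\big)^{p/2}\le Ck_{s-1}^{-p}k_s^{d\delta/2}\langle\nu\rangle_{s,x}\le C\langle\nu\rangle_{s,x}.$$
Therefore $\Theta(\beta_{s,x})\le C(\langle\alpha\rangle_{s,x}+t^{1-p/2}\langle\nu\rangle_{s,x})$. By (4), the sum over $x$ is at most $C(\sigma^2+t^{1-p/2}N)=CV$. The number of scales is fixed, so the lemma follows. $\square$

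*Proof of Lemma 4.* Put $\chi_{s,y}=1\{\beta_{s,y}>u\}$ for $s\ge1$, and $\chi_{0,y}=0$. Define
$$w_{r,y}=1-\chi_{r,y},\qquad w_{s,y}=\sum_xa_{s+1,x,y}\chi_{s+1,x}-\chi_{s,y}\quad(s<r).$$
These weights are non-random and lie in $[-1,1]$. Collecting terms and using (3), we have
$$T_u-\sigma^2=\sum_{s=0}^r\sum_yw_{s,y}(U_{s,y}-EU_{s,y}).$$
Fix $s$, and write $H_y=[Z^2]_{s,y}$ and $\mathcal A=\{y:w_{s,y}\ne0\}$. We claim that
$$EH_y\le Cu\quad(y\in\mathcal A),\qquad \sum_{y\in\mathcal A}EH_y\le CV.\tag{14}$$

For $s=0$, the first bound follows from $k_0^d\le t\le u$. Let $s\ge1$ and $EH_y>u$. Then $\beta_{s,y}>u$. If $s<r$, we also have $\beta_{s+1,x}>u$ whenever $a_{s+1,x,y}>0$. By (2), $w_{s,y}=0$. This proves the first bound.

For $s=r$, the second bound follows from Lemma 3. For $s<r$, membership in $\mathcal A$ requires either $\chi_{s,y}=1$, or $\chi_{s+1,x}=1$ for some $x$ with $a_{s+1,x,y}>0$. In both cases $H_y$ is one of the summands of some $\langle Z^2\rangle_{s',x}$ with $\beta_{s',x}>t$. Hence, by Lemma 3,
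$$\sum_{y\in\mathcal A}EH_y\le\sum_{s',x}\beta_{s',x}1\{\beta_{s',x}>t\}\le\sum_{s',x}\Theta(\beta_{s',x})\le CV.$$

From (13) and (14),
$$\sum_{y\in\mathcal A}EH_y^{p/2}\le C(u^{p/2-1}V+N)\le Cu^{p/2-1}V.$$
Then (5) gives $\sum_{y\in\mathcal A}EH_y^q\le Cu^{q-1}V$. Since $U_{s,\cdot}$ is 6-dependent and $|U_{s,y}|\le CH_y$, Inequality B yields
$$E\Big|\sum_yw_{s,y}(U_{s,y}-EU_{s,y})\Big|^q\le Cu^{q-1}V.$$
Take $q$th roots and sum over $s$. $\square$

*Proof of Lemma 5.* Under **AM′**, $\Delta_{s,x}=\lambda_{s,x}S$, where
$$\lambda_{s,x}=N^{-1}\sum_{i\in\mathcal I}\phi(i/k_s-x)\le k_s^d/N\le\varepsilon^2,\qquad\sum_x\lambda_{s,x}=1.$$
Thus $E\sum_x\Delta_{s,x}^2\le\varepsilon^2\sigma^2$. The first assertion follows from $\sigma^2\le5^d\sum_xv_{s,x}$. The second follows from (4) and $\Theta(z)\le z$.

Under **AM″**, $\Delta=\Delta'+\Delta''-\lambda S$, where
$$\Delta'_{s,x}=\lambda'_{s,x_2}\Xi_{s,x_1},\qquad \Xi_{s,x_1}=\sum_{y_2}Z_{s,(x_1,y_2)},\qquad \lambda'_{s,x_2}=\frac1{n_2}\sum_{i_2=1}^{n_2}(1-|i_2/k_s-x_2|)_+,$$
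and $\Delta''$ is obtained by exchanging the coordinates. It suffices to treat $\Delta'$. We have
$$\lambda'_{s,x_2}\le k_s/n_2\le\varepsilon^2,\qquad\sum_{x_2}\lambda'_{s,x_2}=1,\qquad E\Xi_{s,x_1}^2\le5\sum_{y_2}v_{s,(x_1,y_2)}.$$
These relations give the first assertion.

For the second, fix $s\ge1$, let $j\in\{s-1,s\}$, and write $k=k_j$. The sum $\Xi_{j,y_1}$ involves at most $2kn_2$ sites. By Lemmata 1 and 2,
$$\|\Xi_{j,y_1}\|_p^2\le C\Big(\sum_{z}\alpha_{j,(y_1,z)}+\frac{n_2}{k}+(kn_2)^{2/p}\Big).$$
Put $\alpha'_{j,y}=\lambda'_{j,y_2}\sum_z\alpha_{j,(y_1,z)}$, so that $\sum_y\alpha'_{j,y}\le2\sigma^2$. Since $k\le k_s\le\varepsilon^2n_2$ and $2-2/p\ge1$,
$$(k/n_2)^2(kn_2)^{2/p}\le(k/k_s)^2k_s^{4/p}(k_s/n_2)^{2-2/p}\le\varepsilon^2(k/k_s)^2k_s^{4/p}.$$
It follows that
$$\varepsilon^{-2}\|\Delta'_{j,y}\|_p^2\le C\big(\alpha'_{j,y}+1+(k/k_s)^2k_s^{4/p}\big).$$

The expression $\langle\cdot\rangle_{s,x}$ contains at most $C(k_s/k)^2$ terms from scale $j$. With $d=2$, (1) gives $(k_s/k_{s-1})^2\le4k_s^{4/p}$. Minkowski's inequality now yields
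$$\big\|\varepsilon^{-2}\langle(\Delta')^2\rangle_{s,x}\big\|_{p/2}\le C\big(\langle\alpha'\rangle_{s,x}+k_s^{4/p}\big).$$
The left-hand side vanishes for all but $CN/k_s^2$ values of $x$. Hence, by (4),
$$\sum_xE\,\Theta\big(\varepsilon^{-2}\langle(\Delta')^2\rangle_{s,x}\big)\le C(\sigma^2+t^{1-p/2}N)=CV.$$
Summing over $s$ completes the proof. $\square$
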